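# On the Cost of Stopping a Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns methods for smooth unconstrained minimization in $\mathbf R^n$ that learn about the objective only through exact comparisons of its values. We ask how long such a method must run before it can *return* a point with a small gradient, as opposed to visiting one. We give a deterministic search with a stopping rule that uses no problem constants. If the gradient is $L$-Lipschitz, the search with step length $\Delta$ returns a point with gradient norm at most $19L\Delta$. If the initial level set has diameter at most $D$, where $D\ge\Delta$, it does so within $O(nD^2/\Delta^2)$ comparisons. We then determine the optimal cost in high dimension. Let the initial gap in the objective be at most $F$, where $\varepsilon^2/L\le F\le LD^2$. A point with gradient norm at most $\varepsilon$ can be returned, with failure probability at most $\delta\in[0,1/2]$, using $O(nMLF/\varepsilon^2)$ comparisons, where $M=\min\{1/\delta,\,D\sqrt{L/F}\}$. We prove a matching lower bound for all methods, randomized or not, provided that $LF/\varepsilon^2$ exceeds a constant multiple of $\ln 2M$ and $n$ exceeds a polynomial in $MLF/\varepsilon^2$. In this range $M$ is, up to a constant, the factor by which stopping costs more than visiting.

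**Key words.** unconstrained optimization, direct search methods, pattern search, simple decrease, comparison oracle, stopping criteria, worst-case complexity, lower bounds

**AMS subject classifications.** 90C56, 90C60, 65K05

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbf R^n} f(x),$$
where $f$ is continuously differentiable and possibly nonconvex, and where the only available operation is to ask which of two points has the lower value. The classical direct search methods are of this kind, because they accept a step on *simple* decrease.

The purpose of this paper is to find out when such a method can stop. Call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. A method that sees function values can recognize such a point by finite differences. Comparisons, however, are unchanged when $f$ is composed with an increasing function, so they do not determine the length of the gradient. Nor need the lowest point found be $\varepsilon$-stationary.

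Torczon's theory of pattern search [16] contains one answer. The iterates lie on a lattice, so on a compact level set a search with step length $\Delta$ must eventually fail to find decrease. When it does, the gradient is $O(\Delta)$ if it is Lipschitz [6]. The resulting bound on the waiting time is the number of lattice points in the level set, which is exponential in $n$. Torczon also points out, in [16, §4], that trust region theory needs only a lower bound on $f$ where her theory needs compactness.

Later polynomial bounds for nonconvex problems are of two types.

- Some impose sufficient decrease, and hence use numerical values of $f$. These give $O(n^2\varepsilon^{-2})$ evaluations deterministically [17] and $O(n\varepsilon^{-2})$ with random directions [7].
- Others use only comparisons, but control the best of the iterates, which the method does not identify, or an iterate drawn at random [2, 19]. The recent method of [18], which also assumes a Lipschitz Hessian, likewise returns a list containing a suitable point.

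For convex problems the usual goal is a small gap in $f$. There the lowest point found will do, and nearly optimal comparison methods are known [11].

We prove two main results. The first is a stopping rule. If $T$ successful steps have stayed within distance $\Delta\sqrt T$ of their starting point, and $T$ is not too small, then $\log_2T$ further comparisons identify an iterate whose gradient is $O(\Delta)$. On a level set of diameter $D$ this happens after order $(D/\Delta)^2$ steps. The rule applies to pattern searches with complete polling, and also to a set of $2n$ exploratory moves for which the constant in $O(\Delta)$ does not depend on $n$.

The second result is the optimal cost of stopping. Let $L$ be a Lipschitz constant of $\nabla f$, let $F$ bound $f(x_0)-\inf f$, and let $\delta\le 1/2$ be the permitted probability of failure. The worst-case number of comparisons is of order
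$$n\,\frac{LF}{\varepsilon^2}\,\min\Big\{\frac1\delta,\ D\sqrt{\frac LF}\Big\}.\tag{1}$$
The upper bound holds in every dimension when $\varepsilon^2/L\le F\le LD^2$. The lower bound also needs $n$ to be polynomially large and $LF/\varepsilon^2$ to be at least logarithmic in the last factor of (1). In that range, the size of the level set enters the cost of every deterministic comparison method, and confidence costs $1/\delta$ instead of $\log(1/\delta)$. To our knowledge, these are the first polynomial bound for a deterministic comparison method that returns an $\varepsilon$-stationary point of a smooth nonconvex function, and the first matching lower bound.

Several ingredients have precedents. Gradient directions are estimated by bisection in [9, 13, 14, 19]. Constant accuracy costs $O(n\log n)$ comparisons deterministically in [13] and $O(n)$ with randomization in [14]. Our lower bound uses a randomly rotated chain of hidden directions as in [5], a smoothed maximum as in [8], a wall against distant queries as in [4], and a count of possible answer sequences as in [15]. The growth of the hidden coordinates was suggested by Bourgain's embedding of trees in Hilbert space [3]. What is new in the construction is that the chain can be long while its slope stays bounded, and that each link costs order $n$ comparisons. Lower bounds for nonconvex minimization from exact function values are studied in [10].

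In §2 we specify the method, and in §3 we prove the main theorems. In §4 we relate them to the theory of pattern search and of sufficient decrease. Particular exploratory moves are given in §5 and conclusions in §6. The construction behind the lower bound is deferred to §7.

**Notation.** Norms are Euclidean, $t_+=\max\{t,0\}$, and $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$. Step lengths never exceed a given $\Delta_0$. We write $\Omega$ for the set of points within distance $\Delta_0$ of the convex hull of $\mathcal L(x_0)$, and
$$\omega(t)=\sup\{\|\nabla f(x)-\nabla f(x')\| : x,x'\in\Omega,\ \|x-x'\|\le t\}.$$
Since $\Omega$ is convex, $\omega(kt)\le k\,\omega(t)$ for positive integers $k$. If $\mathcal L(x_0)$ is compact, then $\omega(t)\to0$ as $t\to0$.

## 2. A Direct Search with a Stopping Rule

**2.1. Comparison methods.** A *comparison* of two points $x,x'\in\mathbf R^n$ reveals the sign of $f(x)-f(x')$, which is one of three answers. A *comparison method* chooses each pair of points, and finally the point it returns, as a measurable function of the earlier answers and of a random seed independent of $f$. It is *deterministic* if it ignores the seed. Only comparisons are counted.

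**2.2. The exploratory moves.** Given a point $y$ and a step length $\Delta$, the exploratory moves make some comparisons and propose a point $y^+$. We ask one thing of them.

**Hypothesis on Exploratory Moves.** There are a constant $\xi\in(0,1]$ and a number $\sigma=\sigma(\Delta)\ge\omega(\Delta)$ such that, for all $y\in\mathcal L(x_0)$,
$$f(y)-f(y^+)\ \ge\ \Delta\big(\xi\|\nabla f(y)\|-\sigma\big).\tag{2}$$

The method knows $\xi$, which depends only on the geometry of the moves. It does not know $\sigma$, and it never tests (2). We show in §5 that complete coordinate polling has $\xi=1/\sqrt n$. We also construct there the *merging moves*, which use at most $2n-1$ comparisons and have
$$\xi=2/\pi,\qquad \sigma=32n\,\omega\big(\Delta/(16n)\big).\tag{3}$$
If $\nabla f$ is $L$-Lipschitz, then (3) gives $\sigma\le2L\Delta$.

**2.3. The selection.** To choose one point of a path, we bisect the path and its chord together.

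**Algorithm 1. Selection.**
Given $y_0,\dots,y_T$, with $T$ a power of two, set $p=y_0$, $q=y_T$, $i=0$, $j=T$.
While $j-i>1$,

- a) Let $c=(p+q)/2$ and $l=(i+j)/2$.
- b) If $f(c)\ge f(y_l)$, set $p=c$ and $i=l$. Otherwise set $q=c$ and $j=l$.

Return $y_i$.

**2.4. The method.** A *pass* is a search at a fixed step length. It has two exits.

**Algorithm 2. A pass.**
Given $y_0\in\mathcal L(x_0)$ and $\Delta>0$.
For $T=1,2,\dots$,

- a) Obtain $y^+$ from the exploratory moves about $y_{T-1}$.
- b) If $f(y^+)\ge f(y_{T-1})$, return $y_{T-1}$. Otherwise set $y_T=y^+$.
- c) If $T$ is a power of four, $T\ge4/\xi^2$, and $\max_{t\le T}\|y_t-y_0\|\le\Delta\sqrt T$, return the point selected from $y_0,\dots,y_T$ by Algorithm 1.

**Algorithm 3. The direct search method.**
Given $x_0$ and $\Delta_0>0$.
For $k=0,1,\dots$,

- a) Let $x_{k+1}$ be the result of a pass from $x_k$ with step length $\Delta_k$.
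- b) Set $\Delta_{k+1}=\Delta_k/2$.

## 3. The Convergence and Complexity Theory

We begin with a fact about Algorithm 1 that holds for every function. From it we derive the guarantee for the stopping rule, and then the optimal cost.

### 3.1. The path and its chord

LEMMA 3.1. *Algorithm 1 makes $\log_2T$ comparisons. When it ends, $p$ and $q$ lie on the segment $[y_0,y_T]$, and*
$$\|p-q\|=\frac{\|y_0-y_T\|}{T},\qquad f(q)\le f(y_{i+1}),\qquad f(y_i)-f(y_{i+1})\le f(p)-f(q).$$

*Proof.* The inequalities $f(p)\ge f(y_i)$ and $f(q)\le f(y_j)$ hold initially, and either branch of step b) preserves them. Each step halves both $j-i$ and $\|p-q\|$. At the end $j=i+1$. $\square$

Thus comparisons can locate a step of the path whose decrease is at most the change in $f$ over a very short piece of the chord.

### 3.2. The stopping rule

THEOREM 3.2. *Let $f$ be continuously differentiable, and let the exploratory moves satisfy (2). If Algorithm 2 returns a point $x$, then $f(x)\le f(y_0)$ and*
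$$\|\nabla f(x)\|\le6\sigma/\xi .$$
*If $\mathcal L(x_0)$ has diameter at most $D$, then the number of steps is at most the least power of four that is no smaller than $\max\{4/\xi^2,\ D^2/\Delta^2\}$.*

*Proof.* The values $f(y_t)$ decrease, so all the $y_t$ lie in $\mathcal L(x_0)$. This gives $f(x)\le f(y_0)$ and the bound on the number of steps. At exit b), inequality (2) gives $\xi\|\nabla f(x)\|\le\sigma$.

Consider exit c). Let $\Gamma$ be the maximum of $\|\nabla f\|$ on the convex hull of the path. This hull has diameter at most $2\Delta\sqrt T$, and $\sqrt T$ is an integer. Hence $\|\nabla f(y_t)\|\ge\Gamma-2\sqrt T\sigma$ for all $t$. Summing (2) along the path, and estimating the same difference along the chord, we obtain
$$T\Delta\big(\xi(\Gamma-2\sqrt T\sigma)-\sigma\big)\ \le\ f(y_0)-f(y_T)\ \le\ \Gamma\Delta\sqrt T .$$
Since $1/\sqrt T\le\xi/2$, it follows that
$$\Gamma\le4\sqrt T\sigma+2\sigma/\xi\le5\sqrt T\sigma .$$
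For the selected point $x=y_i$, inequality (2) and Lemma 3.1 now give
$$\Delta\big(\xi\|\nabla f(x)\|-\sigma\big)\le f(p)-f(q)\le\Gamma\Delta/\sqrt T\le5\sigma\Delta.\qquad\square$$

The bound on the gradient does not involve $D$. Compactness is used only to show that the pass ends.

COROLLARY 3.3. *Let $f$ be continuously differentiable, and let $\mathcal L(x_0)$ have diameter at most $D$, where $D\ge\Delta_0$. With the merging moves, Algorithm 3 produces $x_{k+1}$ within $64nD^2/\Delta_k^2$ comparisons in all, and*
$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0 .$$
*If $\nabla f$ is $L$-Lipschitz, then $\|\nabla f(x_{k+1})\|\le19L\Delta_k$ for every $k$.*

*Proof.* Here $4/\xi^2=\pi^2<16$, so pass $k$ has $T\le16D^2/\Delta_k^2$ steps. It makes at most $2nT+\log_2T\le48nD^2/\Delta_k^2$ comparisons. Summing the geometric series gives the count. The other claims follow from Theorem 3.2 and (3), because $\sigma(\Delta_k)\to0$ and $6\pi<19$. $\square$

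### 3.3. The optimal cost of stopping

Fix $x_0\in\mathbf R^n$. Let $\mathcal F(L,F,D)$ be the class of functions with $L$-Lipschitz gradient for which
$$f(x_0)-\inf f\le F,\qquad \operatorname{diam}\mathcal L(x_0)\le D .$$
The gap never exceeds $LD^2/2$, so we may assume that $F\le LD^2$.

Let $Q_*$ be the least $Q$ for which some comparison method always makes at most $Q$ comparisons and, for every $f\in\mathcal F(L,F,D)$, returns an $\varepsilon$-stationary point with probability at least $1-\delta$. The method may depend on all the parameters. With the convention $1/0=\infty$, put
$$A=\frac{LF}{\varepsilon^2},\qquad \kappa=D\sqrt{\frac LF}\ \ge1,\qquad M=\min\Big\{\frac1\delta,\ \kappa\Big\}.$$

THEOREM 3.4. *There are absolute constants $c,C>0$ such that the following hold whenever $A\ge1$, $\kappa\ge1$ and $0\le\delta\le1/2$.*

1. *For every $n$, we have $Q_*\le384\,nAM$. A deterministic method succeeds within $384\,nA\kappa$ comparisons.*
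2. *If $A\ge C\ln 2M$ and $n\ge C(AM)^6$, then $Q_*\ge c\,nAM$.*

#### 3.3.1. The upper bound

*Proof of part 1.* Use the merging moves with $\Delta=\varepsilon/(8L)$. By (2) and (3),
$$\|\nabla f(y)\|>\varepsilon\quad\Longrightarrow\quad f(y)-f(y^+)>\frac{\varepsilon^2}{32L}=\frac F{32A}.\tag{4}$$
Starting from $y_0=x_0$, repeat steps a) and b) of Algorithm 2 a prescribed number $T$ of times. If b) returns a point, that point is $\varepsilon$-stationary by (4). Suppose then that all $T$ steps succeed.

For the deterministic method, let $T$ be the least power of two with $T\ge64A\kappa$, and apply Algorithm 1. Then
$$\|p-q\|\le D/T\le\sqrt{F/L}\,/(64A).$$
Since $f(q)\le f(x_0)$, we also have $\|\nabla f(q)\|^2\le2L(f(q)-\inf f)\le2LF$. By Lemma 3.1,
$$f(y_i)-f(y_{i+1})\le\sqrt{2LF}\,\|p-q\|+\tfrac L2\|p-q\|^2\le\frac F{32A}.$$
By (4), $y_i$ is $\varepsilon$-stationary. The cost is at most $3nT\le384\,nA\kappa$.

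If $\delta>0$, we may instead take $T=\lceil32A/\delta\rceil$ and return one of $y_0,\dots,y_{T-1}$ uniformly at random. By (4), at most $32A$ of these points are not $\varepsilon$-stationary. The cost is at most $2nT\le66\,nA/\delta$. $\square$

#### 3.3.2. The lower bound

We need a function on which descent takes a long time although its slope is nowhere large. The next proposition is proved in §7.

PROPOSITION 3.5. *There are absolute constants $c_0\in(0,1)$, $\ell\ge1$ and $C_1$ with the following property. Let $m\ge1$ and $G^2\ge\max\{2,\ln2m\}$ be integers, with $G>0$. Let $T=mG^2$ and $n\ge C_1T^6$. Then there is a random function $\Psi:\mathbf R^n\to\mathbf R$ such that:*

1. *$\nabla\Psi$ is $\ell$-Lipschitz, and $\|\nabla\Psi\|\le\ell G$ everywhere.*
2. *$\Psi\ge-T$ and $\Psi(0)\le0$, and $\|x\|\le7mG$ whenever $\Psi(x)\le0$.*
3. *For any comparison method that makes at most $nT/2000$ comparisons, with probability at least $3/4$ we have $\|\nabla\Psi\|\ge c_0$ at every point that the method compares or returns.*

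We shall flatten $\Psi$, below the level zero, outside one of $m$ bands of levels. The comparisons do not reveal which band has been left steep. The bound on the slope is what keeps the flattened function smooth.

*Proof of part 2 of Theorem 3.4.* Put $\ell_1=\ell+\ell^2$ and
$$m=\Big\lfloor\min\Big\{\kappa,\frac1{2\delta}\Big\}\Big\rfloor,\qquad G^2=\Big\lfloor\Big(\frac{c_0}{28\ell_1}\Big)^2A\Big\rfloor .$$
Then $m\ge1$ and $M/4\le m\le M$. If $C$ is large enough, Proposition 3.5 applies, and $T=mG^2$ is at least a constant multiple of $AM$.

For $l=1,\dots,m$, let $I_l=[-lG^2,-(l-1)G^2]\cup[0,\infty)$. Define a strictly increasing function $\varphi_l$ by
$$\varphi_l(0)=0,\qquad \varphi_l'(t)=\max\Big\{\frac1m,\ 1-\frac{\operatorname{dist}(t,I_l)}{G^2}\Big\}.$$
The derivative $\varphi_l'$ is at most $1$, equals $1$ on $I_l$, and is $G^{-2}$-Lipschitz. Its integral over $[-T,0]$ is at most $T/m+2G^2+G^2/2\le4G^2$. By properties 1 and 2, the function $\varphi_l\circ\Psi$ has an $\ell_1$-Lipschitz gradient. Its gap at the origin is at most $4G^2$, and the corresponding level set has diameter at most $14mG$.

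Let $\tau=2\ell_1\varepsilon/(c_0L)$ and
$$f^{l}(x)=\frac{L\tau^2}{\ell_1}\,\varphi_l\Big(\Psi\Big(\frac{x-x_0}\tau\Big)\Big).$$
The gradient of $f^l$ is $L$-Lipschitz. Its gap is at most $4G^2L\tau^2/\ell_1\le F$. The diameter of its level set is at most
$$14mG\tau\le\kappa\sqrt A\,\varepsilon/L=D .$$
Thus $f^l\in\mathcal F(L,F,D)$.

Consider a method that makes at most $nT/2000$ comparisons. Given $\Psi$ and the seed, it receives the same answers for every $l$, so it returns the same point $x_0+\tau\hat x$. With probability at least $3/4$ we have $\|\nabla\Psi(\hat x)\|\ge c_0$. The number $\Psi(\hat x)$ lies in at least one $I_l$, and for that $l$,
$$\|\nabla f^l(x_0+\tau\hat x)\|\ge L\tau c_0/\ell_1=2\varepsilon .$$
If $l$ is drawn uniformly, the method therefore fails with probability at least $3/(4m)>\delta$. By averaging, it fails with probability greater than $\delta$ on some fixed member of the class. Hence $Q_*>nT/2000$. $\square$

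When $m=1$, the function $\varphi_1$ is the identity, and property 3 applies to all the points compared. This gives a lower bound for visiting.

COROLLARY 3.6. *Suppose that $A\ge C$, $\kappa\ge1$ and $n\ge CA^6$. For every comparison method that makes at most $c\,nA$ comparisons, there is an $f\in\mathcal F(L,F,D)$ on which, with probability at least $3/4$, no point compared or returned is $\varepsilon$-stationary.*

Some dependence on $D$ remains in every dimension.

PROPOSITION 3.7. *Let $n\ge1$ and $A\ge26$. A deterministic comparison method that returns an $\varepsilon$-stationary point for every $f\in\mathcal F(L,F,D)$ needs at least $n\log_3\big(LD/(8\varepsilon)\big)$ comparisons in the worst case.*

*Proof.* Put $\tau=4\varepsilon/L$ and $\rho=LD/(8\varepsilon)$, and use the variable $s=(x-x_0)/\tau$. A method with $Q$ comparisons has at most $3^Q$ possible outputs. If $3^Q<\rho^n$, a comparison of volumes gives a point $a$ with $\|a\|\le\rho$ at distance at least $1$ from all of them.

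Let $\hat s$ be the output on $\Phi(s)=\sqrt{1+\|s-a\|^2}$. It is also the output on
$$f=\tfrac12L\tau^2\arctan\big(\Phi(s)-\Phi(\hat s)\big).$$
As a function of $x$, this has an $L$-Lipschitz gradient, a gap of at most $8\pi\varepsilon^2/L\le F$, and a level set of diameter at most $2\rho\tau=D$. Its gradient at the output has norm at least $L\tau/(2\sqrt2)>\varepsilon$. $\square$

## 4. Parallels with Pattern Search and Sufficient Decrease Theory

A direct search at a fixed step length must be kept from taking successful steps forever. Pattern search does this by restricting the form of the steps, and sufficient decrease does it by restricting their acceptance. Algorithm 2 uses neither restriction. A long run of successful steps in a small region is itself the evidence on which it stops.

The chord plays the part of the forcing function in a sufficient decrease test. It supplies two nearby points whose values enclose those of a step, and so proves that the step gained little. Unlike an unsuccessful poll, this evidence need not lie near the point returned.

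The costs compare as follows. The lower bounds hold under the restrictions of Theorem 3.4 and Corollary 3.6.

| Task | Information | Cost |
|---|---|---|
| Visit an $\varepsilon$-stationary point | comparisons | $\Theta(nA)$ |
| Return one with probability $1-\delta$ | comparisons | $\Theta(nA\min\{1/\delta,\kappa\})$ |
| Return one with certainty | comparisons | $\Theta(nA\kappa)$ |
| Return one with certainty | function values | $O(nA)$ |

The upper bounds in the first and last rows follow from (4). Among the first $32A+1$ steps, one gains at most $F/(32A)$, and a method that sees values can tell which.

The last two rows bear on the contrast drawn in [16, §4]. With function values, a bound on the gap is enough to bound the time needed to stop. With comparisons it is not enough for any deterministic method, in any dimension, by Proposition 3.7. The second row shows that repeating a randomized method cannot make its failure probability small at logarithmic cost. If only $L$ and $D$ are specified, we may take $F=LD^2$. Then $\kappa=1$, and the order $nL^2D^2/\varepsilon^2$ of Corollary 3.3 is optimal in high dimension.

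One may prefer to count function evaluations and to let the method rank all the values obtained so far. Our upper bounds are unchanged, since each of our comparisons accounts for at most one new evaluation beyond $f(x_0)$. A ranking of $N$ values can be maintained with $N\lceil\log_2N\rceil$ comparisons, so the lower bounds lose at most a logarithmic factor.

## 5. The Particular Exploratory Moves

### 5.1. Pattern search with complete polling

Let $P$ be a finite set of vectors of norm at most one such that $\max_{d\in P}g^Td\ge\xi\|g\|$ for all $g$. Suppose that
$$f(y^+)\le\min_{d\in P}f(y+\Delta d).$$
Since $f(y+\Delta d)\le f(y)+\Delta\nabla f(y)^Td+\Delta\omega(\Delta)$, inequality (2) holds with $\sigma=\omega(\Delta)$.

After a rescaling of $\Delta$, this covers all moves that satisfy the Strong Hypotheses on Exploratory Moves of [16]. No bound on the generating matrices is needed, because (2) does not limit the length of $y^+-y$.

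Coordinate polling and the two-level factorial design both have $\xi=1/\sqrt n$. For coordinate polling with an $L$-Lipschitz gradient, Theorem 3.2 gives $\|\nabla f(x)\|\le6\sqrt n\,L\Delta$. An $\varepsilon$-stationary point is therefore returned within $O(n^2L^2D^2/\varepsilon^2)$ comparisons when $\varepsilon\le LD$. This is the order in $n$ and $\varepsilon$ obtained with sufficient decrease in [17].

### 5.2. The merging moves

We can make $\xi$ independent of $n$ without using more than $2n$ trial points. We merge the coordinate directions in pairs, and spend more comparisons on a merge as the merges become fewer.

**Algorithm 4. The merging moves.**
Given $y$ and $\Delta$, put $h=\Delta/(16n)$. Call a unit vector $w$ *downhill* if $f(y+hw)<f(y)$.

- a) For each coordinate vector $e_i$, put $w_i=e_i$ in a list if $e_i$ is downhill, and $w_i=-e_i$ otherwise.
- b) For $j=1,2,\dots$, until a single vector $d$ remains, group the list into pairs and keep any unpaired vector. For each pair $(w,w')$:
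  - i) Write $w(\alpha)=w\cos\alpha+w'\sin\alpha$, and set $I=[0,\pi/2]$.
  - ii) Repeat $j-1$ times: with $\alpha$ the midpoint of $I$, keep the upper half of $I$ if $w(\alpha+\pi/2)$ is downhill, and the lower half otherwise.
  - iii) Replace the pair by $w(\alpha)$, where $\alpha$ is the midpoint of $I$.

Return $y^+=y+\Delta d$.

LEMMA 5.1. *Algorithm 4 makes at most $2n-1$ comparisons and satisfies (2) with the constants (3).*

*Proof.* After round $j$ the list has $n_j=\lceil n/2^j\rceil$ orthonormal vectors. Round $j$ performs $m_j=n_{j-1}-n_j$ merges. Step b) therefore makes
$$\sum_{j\ge1}(j-1)m_j=\sum_{j\ge1}(n_j-1)<n$$
comparisons, and step a) makes $n$. Also $m_j\le n/2^{j-1}$, so $\sum_j\sqrt{m_j}\le\frac72\sqrt n$.

Put $g=-\nabla f(y)$ and $e=\omega(h)$. A downhill vector has $g^Tw\ge-e$, and any other unit vector has $g^Tw\le e$. Hence $\hat g=\sum_i(g^Tw_i)_+w_i$ satisfies $\|\hat g-g\|\le\sqrt n\,e$. The two inequalities then hold for $\hat g$ with $e'=2\sqrt n\,e$ in place of $e$. Every listed vector is a nonnegative combination of the $w_i$, so its product with $\hat g$ is nonnegative.

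For a merge in round $j$ we may thus write $\hat g^Tw(\alpha)=R\cos(\alpha-\alpha_*)$, where $\alpha_*\in[0,\pi/2]$ and $R^2=(\hat g^Tw)^2+(\hat g^Tw')^2$.

Suppose that $\alpha_*$ lies below the final interval $I$. The lower endpoint $\alpha_-$ was then tested and gave a downhill vector, so $R\sin(\alpha_--\alpha_*)\le e'$. This implies $R(\alpha_--\alpha_*)\le2e'$. The case in which $\alpha_*$ lies above $I$ is symmetric. In all cases $R\operatorname{dist}(\alpha_*,I)\le2e'$. Since $I$ has length $\pi/2^j$, the merged vector satisfies
$$\hat g^Tw(\alpha)\ge R\cos(\pi/2^{j+1})-2e'.$$

Let $N_j$ be the norm of the projection of $\hat g$ on the span of the list after round $j$. By the triangle inequality,
$$N_j\ge N_{j-1}\cos(\pi/2^{j+1})-2e'\sqrt{m_j}.$$
Viète's product $\prod_{j\ge1}\cos(\pi/2^{j+1})=2/\pi$ gives $\hat g^Td\ge\frac2\pi\|\hat g\|-14ne$. Hence $g^Td\ge\frac2\pi\|g\|-16ne$. Finally,
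$$f(y)-f(y^+)\ge\Delta\big(g^Td-\omega(\Delta)\big),$$
and $\omega(\Delta)\le16ne$. $\square$

## 6. Conclusions

On a smooth function with a compact level set, a search that accepts steps on simple decrease can stop with a guarantee after a number of steps quadratic in $D/\Delta$. It needs no lattice and no numerical function values. Stopping is nevertheless harder than visiting. In the range of Theorem 3.4 the extra factor is $\min\{1/\delta,\kappa\}$, and it is attained either by choosing an iterate at random or by bisecting the chord.

We have not determined the optimal cost in small fixed dimension, or when $M$ is exponentially large in $A$. The exponent in the condition on $n$ has not been optimized. All our results assume exact comparisons.

## 7. Appendix

We now prove Proposition 3.5. Throughout, $T=mG^2$ and $R=mG=T/G$, so that $1\le G\le R\le T$. We put
$$\theta=\frac1{C_0R\sqrt T},$$
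where the absolute constant $C_0\ge52$ is fixed in Lemma 7.3.

### 7.1. The construction

Fix a smooth nonincreasing function $\eta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let
$$\chi(t)=\frac{1+\tanh t}4,\qquad \psi(s)=\begin{cases}s^2/2,&0\le s\le G,\\ Gs-G^2/2,&s\ge G.\end{cases}$$
Thus $0<\chi<1/2$, $0<\chi'\le1/4$, and $Gs-G^2/2\le\psi(s)\le s^2/2$.

Let $u_1,\dots,u_T$ be orthonormal vectors in $\mathbf R^n$. Let $\Pi_k$ be the projection on the orthogonal complement of $u_1,\dots,u_k$, with $\Pi_0$ the identity. For each $1\le k\le T$ we build a function that involves only $u_1,\dots,u_k$. For $z\in\mathbf R^n$ and $i,j\le k$, put
$$y_j=u_j^Tz,\qquad v_j=(y_j-\theta)_+,\qquad s_i=\Big(\sum_{j=i}^kv_j^2\Big)^{1/2},\qquad B=\|z\|^2-\sum_{j=1}^kv_j^2,$$
$$P_i=i+\eta(B)\chi(y_i)+\psi(s_i),\qquad P_{k+1}=k+1 .$$
With $W=\sqrt{1+B}$ and $b(z)=2G\|z\|-13T$, define
$$H_k(z)=\max\Big\{b(z),\ W-\min_{1\le i\le k+1}P_i\Big\}.$$

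The smallest $P_i$ measures progress along the chain. The term $\chi(y_i)$ points to the next hidden direction. The factor $\eta(B)$ switches this term off unless $z$ is close to the span of the directions already discovered. The term $\psi(s_i)$ allows the earlier $P_i$ to keep up without a slope greater than $G$.

Let $r=z-\sum_jv_ju_j$. This map is $1$-Lipschitz, $\nabla B=2r$, and $\|r\|^2\le B$. Consequently $W$ and $\eta(B)\chi(y_i)$ have bounded Lipschitz gradients, with absolute constants. The gradient of $\psi(s_i)$ is the projection of $\sum_{j\ge i}v_ju_j$ on the ball of radius $G$, and so is $1$-Lipschitz. Hence there is an absolute constant $\ell_0\ge2+\max|\eta'|$ such that $H_k$ is $\ell_0G$-Lipschitz and $H_k+\frac{\ell_0}2\|\cdot\|^2$ is convex.

With $\lambda=1/(2\ell_0)$, let
$$f_k(x)=\min_z\Big\{H_k(z)+\frac{\|z-x\|^2}{2\lambda}\Big\}.\tag{5}$$
We use standard properties of this Moreau envelope [12]. The objective in (5) is strongly convex, and its minimizer $z$ is a $2$-Lipschitz function of $x$. Moreover, $f_k$ is differentiable, and $\nabla f_k(x)=(x-z)/\lambda$ is a convex combination of the gradients at $z$ of those functions $b$ and $W-P_i$ that attain the maximum $H_k(z)$. We call these functions, and their indices $i$, *active*. In particular,
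$$\nabla f_k\text{ is }6\ell_0\text{-Lipschitz},\qquad\|\nabla f_k\|\le\ell_0G,\qquad\|x-z\|\le R/2.\tag{6}$$
Since $-T\le W-\min_iP_i\le\|z\|$, we also have
$$b\text{ active}\ \Rightarrow\ \|z\|\ge6R,\qquad\quad\|z\|>13R\ \Rightarrow\ \text{only }b\text{ is active}.\tag{7}$$

Written out, with all quantities evaluated at the minimizer $z$,
$$\nabla f_k(x)=2G\beta\frac z{\|z\|}+(1-\beta)(\gamma r-g).\tag{8}$$
Here $\beta\in[0,1]$, and the first term is absent unless $b$ is active. If $\beta<1$, there are weights $\mu_i\ge0$ on the active indices, with sum one, such that
$$g=\sum_{i\le k}\mu_i\Big(\eta(B)\chi'(y_i)u_i+\min\{1,G/s_i\}\sum_{j=i}^kv_ju_j\Big),$$
$$\gamma=\frac1W-2\eta'(B)\sum_{i\le k}\mu_i\chi(y_i).$$
Note that $1/W\le\gamma\le\ell_0$ and that $g$ is a nonnegative combination of the $u_j$.

LEMMA 7.1. *Let $z$ be the minimizer in (5). Then $\Pi_kx=t\,\Pi_kz$ for some $t\in[1,2]$. If $P_k(z)\ge k+1$, then $u_k^Tx\ge1/2$.*

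*Proof.* We have $x=z+\lambda\nabla f_k(x)$, $\Pi_kr=\Pi_kz$ and $\Pi_kg=0$. The first claim follows from (8), because $\gamma\le\ell_0$ and because $2G/\|z\|\le1$ when $\beta>0$.

If $P_k(z)\ge k+1$, then $\psi(v_k)\ge1/2$, so $v_k\ge1$. Then $u_k^Tz\ge v_k$, $u_k^Tr=\theta>0$ and $u_k^Tg\le\frac14+v_k$. Since $\lambda\le1/4$, we get
$$u_k^Tx\ge v_k-\lambda\big(\tfrac14+v_k\big)\ge\tfrac12.\qquad\square$$

### 7.2. The hidden directions

We say that $x$ *finds* $u_k$ if $u_k^Tx\ge1/2$ and $\|\Pi_kx\|\le3$. In that case
$$u_k^Tx\ \ge\ \tfrac17\|\Pi_{k-1}x\|\ >\ 0.\tag{9}$$

LEMMA 7.2. *Let $1\le k<T$, and suppose that $x$ does not find $u_k$. If either $\|x\|>14R$, or $|u_j^Tx|<\theta$ for all $j>k$, then $f_T(x)=f_k(x)$.*

*Proof.* Let $z$ be the minimizer in (5) for $f_k$. It suffices to show that $H_T=H_k$ near $z$. For then $z$ is a local minimizer of the convex problem that defines $f_T(x)$, and hence its global minimizer. If $\|x\|>14R$, both functions equal $b$ near $z$, by (6) and (7).

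Otherwise Lemma 7.1 gives $|u_j^Tz|<\theta$ for $j>k$. Near $z$, therefore, the quantities $B$, $W$ and $P_1,\dots,P_k$ are the same in $H_T$ as in $H_k$. All the remaining $P_i$, in either function, are at least $k+1$. There are three cases.

- If $P_k(z)<k+1$, the remaining $P_i$ play no part near $z$.
- If $B(z)>2$, then $\eta(B)=0$ near $z$, and the smallest remaining $P_i$ equals $k+1$ in both functions.
- If $P_k(z)\ge k+1$ and $B(z)\le2$, then $\|\Pi_kz\|^2\le B\le2$. By Lemma 7.1, $x$ finds $u_k$, which we have excluded. $\square$

### 7.3. The absence of stationary points

LEMMA 7.3. *If $C_0$ is large enough, there is an absolute constant $c_0\in(0,1)$ such that $\|\nabla f_T(x)\|\ge c_0$ whenever $\|x\|>14R$ or $u_T^Tx<1/2$.*

*Proof.* Use (8) with $k=T$. If $\beta=1$, the norm is $2G$. Suppose then that $\beta<1$. By (6) and (7), $\|z\|\le13R$ and $\|x\|\le14R$. Thus $u_T^Tx<1/2$, and Lemma 7.1 gives $P_T(z)<T+1$. In particular, the index $T+1$ is not active.

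Let $i_0$ be the least active index. Then $\psi(s_{i_0})\le T$, so
$$s_{i_0}\le T/G+G/2\le2R.\tag{10}$$

*The terms of (8) do not cancel.* Put $r'=z-\sum_j(y_j)_+u_j$. Then
$$\|r-r'\|\le\theta\sqrt T,\qquad z^Tr'=\|r'\|^2,\qquad g^Tr'\le0 .$$
The vector $g$ involves only the $u_j$ with $j\ge i_0$. By (10),
$$z^Tg\le(s_{i_0}+\theta\sqrt T)\|g\|\le3R\|g\| .$$
Consider the vectors
$$p_1=2G\beta z/\|z\|,\qquad p_2=(1-\beta)\gamma r',\qquad p_3=-(1-\beta)g .$$
They satisfy $p_1^Tp_2\ge0$ and $p_2^Tp_3\ge0$. By (7), they also satisfy $p_1^Tp_3\ge-\frac12\|p_1\|\|p_3\|$. Hence
$$\|p_1+p_2+p_3\|^2\ge\tfrac12\sum_i\|p_i\|^2\ge\tfrac16\Big(\sum_i\|p_i\|\Big)^2 .$$
It follows that
$$\|\nabla f_T(x)\|\ \ge\ \tfrac13\min\{2G,\ \gamma\|r'\|+\|g\|\}-\ell_0/C_0.\tag{11}$$
We now show that $\gamma\|r'\|+\|g\|\ge\chi'(2)/2$.

*The case $B\ge1$.* We have
$$B-\|r'\|^2=\sum_j\big((y_j)_+^2-v_j^2\big)\le2\theta\sqrt T\|z\|\le26/C_0\le1/2 .$$
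So $\|r'\|^2\ge B/2\ge W^2/4$, and $\gamma\|r'\|\ge1/2$.

*The case $B<1$.* Now $\eta(B)=1$, and every $y_j$ exceeds $-1$. If $s_i<1$, then $i\le P_i<i+1$. All the active $P_i$ are equal, so at most one active index has $s_i<1$. If there is such an index and its weight is at least $1/2$, then $|y_i|\le2$ and $\|g\|\ge u_i^Tg\ge\chi'(2)/2$.

Otherwise the active indices with $s_i\ge1$ have total weight at least $1/2$. Define a nonincreasing function $w$ by $w(s)=1$ for $s\le1$ and $w(s)=1/(s\psi'(s))$ for $s\ge1$. Put
$$d=\sum_{j\ge i_0}w(s_j)v_ju_j .$$
Since $s_j\le s_i$ for $j\ge i$, every active index with $s_i\ge1$ satisfies
$$\min\{1,G/s_i\}\sum_{j\ge i}v_j^2w(s_j)\ \ge\ \frac{\psi'(s_i)}{s_i}\,s_i^2\,w(s_i)=1 .$$
All the other contributions to $g^Td$ are nonnegative, so $g^Td\ge1/2$.

On the other hand, $v_j^2=s_j^2-s_{j+1}^2$, where $s_{T+1}=0$. By (10) and the monotonicity of $w$,
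$$\|d\|^2\le\int_0^{2R}2s\,w(s)^2\,ds\le1+1+\frac2{G^2}\ln\frac{2R}G\le4 .$$
The last step uses $2R/G=2m$ and $G^2\ge\ln2m$. Hence $\|g\|\ge1/4$.

In every case, (11) gives $\|\nabla f_T(x)\|\ge\chi'(2)/6-\ell_0/C_0$. Take $c_0=\chi'(2)/12$ and $C_0=\max\{52,\ell_0/c_0\}$. $\square$

### 7.4. Counting the answers

We use the following bound on spherical caps [1, Lemma 2.2]. If $u$ is uniform on the unit sphere of a space of dimension $\nu$, and $a\ne0$ is a fixed vector of that space, then for $t\ge0$,
$$\Pr\big(u^Ta\ge t\|a\|\big)\le e^{-\nu t^2/2}.\tag{12}$$

*Proof of Proposition 3.5.* Let $u_1,\dots,u_T$ be a uniformly random orthonormal frame, and put $\Psi=f_T$. Property 1 follows from (6), with $\ell=6\ell_0$.

For property 2, we have $\Psi\ge\inf H_T\ge-T$ and $\Psi(0)\le H_T(0)=-1/4$. If $\Psi(x)\le0$, then $b(z)\le0$ at the minimizer $z$ in (5). So $\|z\|\le13R/2$, and $\|x\|\le7R$ by (6).

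For property 3 we condition on the seed. We may thus assume that the method is deterministic and makes at most $Q\le nT/2000$ comparisons on every sequence of answers. The *points* of a run are the points that it compares or returns. There are at most $N=2Q+1\le nT$ of them. Given $u_1,\dots,u_k$, each later $u_j$ is uniform on the unit sphere of a space of dimension at least $n/2$. We exclude two events.

Let $E_1$ be the event that, for some $1\le k<j\le T$, the run on $f_k$ has a point $x$ with $\|x\|\le14R$ and $|u_j^Tx|\ge\theta$. The run on $f_k$ depends only on $u_1,\dots,u_k$. By (12) and $R\le T$,
$$\Pr(E_1)\le2T^2N\exp\Big(-\frac{n\theta^2}{784R^2}\Big)\le2nT^3\exp\Big(-\frac n{784\,C_0^2T^5}\Big).$$
This is at most $1/8$ when $n\ge C_1T^6$ and $C_1$ is large.

Let $E_2$ be the event that, for every $k=1,\dots,T-1$, some point of the run on $f_T$ finds $u_k$. Consider first a fixed set of $N$ points. Whether one of them finds $u_k$ depends only on $u_1,\dots,u_k$. By (9) and (12), the conditional probability of this, given $u_1,\dots,u_{k-1}$, is at most $Ne^{-n/196}$. For large $C_1$ that is at most $e^{-n/392}$. The points of a run are determined by its answers, so they form one of at most $3^Q$ fixed sets. Since $T-1\ge T/2$,
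$$\Pr(E_2)\le3^Qe^{-nT/784}\le\exp\Big(nT\Big(\frac{\ln3}{2000}-\frac1{784}\Big)\Big)\le\frac18,$$
again for large $C_1$.

With probability at least $3/4$, neither event occurs. There is then a $k<T$ such that no point of the run on $f_T$ finds $u_k$. We claim that the runs on $f_T$ and $f_k$ coincide. If they have received the same answers so far, their next pair of points is the same. These two points do not find $u_k$. Because $E_1$ does not occur, they also satisfy the other hypothesis of Lemma 7.2. So the next answer is the same, and the claim follows by induction.

Every point $x$ of the run on $f_T$ is therefore a point of the run on $f_k$, and satisfies $\|x\|>14R$ or $|u_T^Tx|<\theta<1/2$. By Lemma 7.3, $\|\nabla\Psi(x)\|\ge c_0$ at all these points. $\square$
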